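# Budgeted Information Reveal under Adversarial Arrival Order: Five Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with budgeted information reveal, a recommender treats a patient for $T$ rounds but is shown the patient's data only $B$ times. In the model of Gan et al. (2024), the contexts are an i.i.d. sample whose order is chosen by an adversary. Their analysis scores each unrevealed round at the average context. We determine the minimax regret when every round is scored at the context that occurred. For every linear model with treatment main effects and $\mathrm{polylog}(T)\le B\le\sqrt T$, it is, up to logarithmic factors, one of

$$\sqrt T,\qquad T^{2/3}B^{-1/3},\qquad \min\{T^{2/3},T/B\},\qquad \min\{T^{3/4}B^{-1/4},T/B\},\qquad T/B .$$

A linear-algebraic test on the features decides which rate applies, and all five occur.

## 1 INTRODUCTION

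A mobile health application often has to act on stale information. Sensor data reach a server continuously, while the phone that delivers treatment is updated only when the patient opens the app. Gan, Keyvanshokooh, Liu and Murphy (2024) model this with two agents. A **revealer** watches all the data and can pass them on a limited number of times. A **recommender** picks a treatment in every round from what it was last told.

In their model the frequencies of the contexts are known, but an adversary chooses the order. This suits a patient whose share of stressful days is predictable even though the timing of those days is not. They state a regret bound of order $\sqrt T$, up to logarithms, for a score that credits each unrevealed action with its reward averaged over contexts. The patient, however, receives the reward in the actual context. Once the order is adversarial, the two can be far apart.

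This leads to our question: *how much reward does a budget of $B$ reveals really lose when the contexts are reordered?* A recommender that knew the reward parameter would be immune to reordering, since it could play one action throughout. The difficulty is that the adversary can act while the parameter is being learned, and can postpone the contexts needed to learn it.

**Our Contributions** We classify all models with treatment main effects into five classes and find the minimax regret of each, up to logarithmic factors (Theorem 1). The extreme rates $\sqrt T$ and $T/B$ are familiar from stochastic and adversarial online learning. To our knowledge, the three intermediate trade-offs and the criterion separating the classes are new. For the usual regression model, the rate is $T^{2/3}B^{-1/3}$ with one covariate and $T/B$ with two or more. Whenever treatment and context interact at all, regret near $\sqrt T$ requires nearly $\sqrt T$ reveals.

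A single algorithm attains all five rates. Its analysis shows that the adversary cannot force many reveals without also supplying observations about one specific pair of actions. A single construction gives the four lower bounds above $\sqrt T$.

**Related Work** Three lines of research bear on this problem: (i) online learning with few switches, (ii) bandits with limited adaptivity or hidden contexts, and (iii) partial monitoring.

In (i), prediction with $B\le\sqrt T$ switches against an oblivious adversary has regret $\tilde\Theta(T/B)$ (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018; Sherman and Koren, 2021). From this literature we take randomly shifted thresholds, the be-the-leader argument, restarts that enforce a hard budget, and lower bounds built from blocks with random signs. With bandit feedback the rate becomes $\tilde\Theta(T/\sqrt B)$ (Dekel et al., 2014), but there every change of action is charged. Our recommender may randomize for free, and our adversary must respect a known histogram.

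In (ii), $O(\log\log T)$ batches give regret $\tilde O(\sqrt T)$ in stochastic bandits (Cesa-Bianchi et al., 2013; Gao et al., 2019). That many reveals therefore suffice when the contexts arrive in i.i.d. order. Adversarial contexts need only logarithmically many policy updates if the policy sees each context (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), and we use the doubling epochs of that work. Kirschner and Krause (2019) hide the context but tell the learner its law in each round. Our recommender knows only the overall frequencies.

In (iii), local and global observability classify games by their minimax rates (Bartók et al., 2014; Kirschner et al., 2020). Our span conditions are modeled on those notions. Our sampling probabilities are a lazy form of inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

## 2 PROBLEM FORMULATION

**Linear Contextual Bandit** There are $K$ contexts and a set $\mathcal A$ of $N\ge2$ actions. A *model* consists of a known context distribution $\mathbf p$ with full support and known features $\phi(s,a)\in\mathbb R^d$ of norm at most one. We call $(s,a)$ a *cell*. For a distribution $q$ on contexts, write

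$$\mu_\theta(s,a)=\langle\theta,\phi(s,a)\rangle,\qquad \mu_\theta(q,a)=\sum_sq(s)\mu_\theta(s,a),\qquad \bar\phi(a)=\sum_s\mathbf p(s)\phi(s,a).$$

The unknown parameter satisfies $\|\theta\|_2\le1$. The reward in round $t$ is $\mu_\theta(s_t,A_t)$ plus conditionally mean-zero 1-sub-Gaussian noise.

Before play begins, $T$ contexts are drawn i.i.d. from $\mathbf p$ and an adversary arranges them as $s_1,\dots,s_T$. The adversary may randomize. It knows $\theta$ and the policy, but not the policy's random seed or the noise.

**Recommender** The recommender chooses $A_t$ as a function of $t$, a random seed shared with the revealer, and the most recently revealed history.

**Revealer** The revealer sees $s_t$ and all earlier contexts, actions and rewards. It selects a probability $o_t$, and with that probability it sends all of this to the recommender before $A_t$ is chosen. It must satisfy $\sum_to_t\le B$ on every path, where $B\ge1$ is an integer. Our algorithm uses only $o_t\in\{0,1\}$.

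**Assumption 1.** $B\le\sqrt T$.

This is the budget regime of Gan et al. (2024). The next assumption is needed only for the lower bounds.

**Assumption 2 (Main effects).** For every $v\in\mathbb R^{\mathcal A}$ there is $w\in\mathbb R^d$ such that $\mu_w(s,a)-\mu_w(s,b)=v_a-v_b$ for all $s,a,b$.

It holds whenever the features include indicators of the actions, with or without a reference action.

**Framework Overview and Regret Decomposition** Let $v^*=\max_a\mu_\theta(\mathbf p,a)$ and $u_s^*=\max_a\mu_\theta(s,a)$. We keep the clairvoyant benchmark of Gan et al.,

$$V^{\rm CLV}=Tv^*+\max\Big\{\sum_to_t(u^*_{s_t}-v^*):\ o\in[0,1]^T,\ \sum_to_t\le B\Big\},$$

and compare it with the reward actually collected:

$$\mathrm{Regret}_T=\mathbb E\Big[V^{\rm CLV}-\sum_{t}\mu_\theta(s_t,A_t)\Big].$$

Let $\mathrm{Regret}^*(T,B)$ be its infimum over policies of the supremum over parameters, ordering rules and noise laws. We use only that $Tv^*\le V^{\rm CLV}\le Tv^*+2B$.

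Call $(a,b,s,s')$ an **interaction** if $\phi(s,a)-\phi(s,b)\ne\phi(s',a)-\phi(s',b)$. Each interaction determines nested subspaces

$$\begin{aligned}
\mathcal L_0&=\mathrm{span}\{\phi(s,a),\phi(s,b),\phi(s',a),\phi(s',b)\},\\
\mathcal L_1&=\mathcal L_0+\mathrm{span}\{\phi(s,a'):a'\in\mathcal A\},\\
\mathcal L_2&=\mathcal L_1+\mathrm{span}\{\phi(s',a'):a'\in\mathcal A\},\qquad \mathcal L_3=\mathbb R^d .
\end{aligned}$$

A model without interactions is **additive**. The **level** of any other model is the least $j$ such that $\bar\phi(a)-\bar\phi(b)\in\mathcal L_j$ for every interaction. The level records which cells must be sampled to compare two actions on average, when only two contexts are available. Define the rate $r=r(T,B)$ as follows.

| Model | Rate $r$ |
|---|---|
| additive | $\sqrt T$ |
| level 0 | $T^{2/3}B^{-1/3}$ |
| level 1 | $\min\{T^{2/3},T/B\}$ |
| level 2 | $\min\{T^{3/4}B^{-1/4},T/B\}$ |
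| level 3 | $T/B$ |

In every case $\sqrt T\le r\le T/B$. Throughout, $\Lambda=\log T$, the horizon is sufficiently large, and $c,C$ denote positive constants that depend only on the model.

Our algorithm discards actions once they are not needed and tracks the rest. If $a^\dagger$ is the surviving action with the best average reward, then

$$\mathrm{Regret}_T\le2B+\underbrace{Tv^*-\mathbb E\sum_t\mu_\theta(s_t,a^\dagger)}_{\text{Elimination Loss}}+\underbrace{\mathbb E\sum_t\big(\mu_\theta(s_t,a^\dagger)-\mu_\theta(s_t,A_t)\big)}_{\text{Tracking Loss}}.\tag{1}$$

The rates have a short informal explanation. Tracking two actions to within $r$ exhausts the budget only if contexts favoring each of them appear about $rB$ times. Discarding one of the two at cost $r$ takes $T^2/r^2$ observations of the relevant cells.

- At level 0, tracking itself supplies $rB$ observations, so $rB=T^2/r^2$.
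- At level 1, we also need an initial exploration of length $r$, so $r=T^2/r^2$.
- At level 2, costly actions must be sampled at rate $r/T$ throughout, so $r^2B/T=T^2/r^2$.
- At every level, the adversary runs out of rounds when $rB=T$.

## 3 BOUNDING THE NUMBER OF REVEALS

The algorithm works in epochs. Each epoch has a set $P$ of active actions and a fixed table $h$ of optimistic rewards. Let $U_t(a)$ be the sum of $h(s_i,a)$ over the rounds $i\le t$ of the current epoch. For $a\in P$, put

$$G_t(a)=\max_{b\in P}U_t(b)-U_t(a),\qquad D_t(a)=\sum_{b\in P}\big(U_t(b)-U_t(a)\big)^+,\qquad x_t(a)=\frac{R}{R+G_t(a)},$$

where $R$ is a scale parameter. Given a shift $\xi\in[1,2]$, define

$$P_t(\rho)=\{a\in P:D_t(a)\le\rho\},\qquad y_t=\sum_{k\ge1}2^{-k}\,\mathrm{Unif}\big(P_t(\xi2^kR)\big).\tag{2}$$

The distribution $y_t$ changes only when some $D_t(a)$ crosses a threshold. Nevertheless, it stays within constant factors of $x_t$, which does not depend on $\xi$. A *run* is a stretch of rounds that uses one shift, drawn uniformly from $[1,2]$ when the run starts.

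---

**Algorithm 1: Lazy Tracking with Elimination**

**Input:** $R=r\Lambda^{N+1}$, $J=\lceil KN\log_2(T+1)\rceil+1$, and $\bar B=\lfloor B/(8J)\rfloor$.

**Initialize:** $P=\mathcal A$, and exposure $M(s,a)=0$ for every cell.

*At the start of each epoch, the revealer does the following.*

1. For a cell sampled $k$ times, let $l(s,a)$ and $h(s,a)$ be its empirical mean minus and plus $\sqrt{8\Lambda/k}$, clipped to $[-1,1]$. Use $-1$ and $1$ if $k=0$. Let $\Theta=\{\theta':l\le\mu_{\theta'}\le h\}$.
2. While there are distinct $a,b\in P$ with $\mu_{\theta'}(\mathbf p,a)\le\mu_{\theta'}(\mathbf p,b)+R/T$ for all $\theta'\in\Theta$, delete one such $a$.
3. Set $M^0=M$, reset $U$ to zero, and start a run.

*In each round $t$:*

4. The revealer computes $y_t$. It reveals in the first round of a run and whenever $y_t\ne y_{t-1}$. If this would be reveal number $\bar B+1$ of the run, it starts a new run in this round instead.
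5. The recommender plays uniformly on $\mathcal A$ with probability $R/(2(R+t))$. Otherwise it samples from the distribution $y$ of the last reveal.
6. The revealer adds $x_t(a)$ to $M(s_t,a)$ for each $a\in P$. The epoch ends if $1+M\ge2(1+M^0)$ in some cell.

If run number $8J+1$ is ever due, the algorithm *overflows* and stops revealing.

---

The algorithm never makes more than $B$ reveals, and it has at most $J$ epochs. The main task is to show that overflow is unlikely.

For a continuous piecewise linear path $U$ in $\mathbb R^P$, with $G$ defined as above, let

$$W_{ab}=\int\frac{\big(\dot U(a)-\dot U(b)\big)^+}{R+\max\{G(a),G(b)\}}\,d\tau .$$

This measures how much $a$ gains on $b$, discounted when either is far behind the leader. With three or more actions the lead can pass around a cycle, so that each pair exchanges the lead in only one direction. The next result shows that some pair must nevertheless move substantially in both directions.

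**Proposition 1.** *Suppose $1\le R\le T$ and the coordinates of $U$ never differ by more than $2T$. Then*

$$\sum_{a\ne b}W_{ab}\le C\Lambda^{N-1}\Big(1+\sum_{a\ne b}\min\{W_{ab},W_{ba}\}\Big).$$

The proof (Appendix A) is an induction on the number of actions.

Let $\pi_t$ be the recommender's sampling law, and let $Z_t(s,a)=\sum_{i\le t}\mathbb 1\{s_i=s\}\pi_i(a)$. Call an epoch *sound* if, at its start, $\theta\in\Theta$ and every cell has been sampled at least $Z/2-2\Lambda$ times.

**Proposition 2.** *Let $\Lambda^{N+1}\le B\le\sqrt T$. With probability at least $1-C/T$, every epoch is sound and Algorithm 1 does not overflow.*

The proof (Appendix B) shows that a pair moving in both directions exhibits a well-sampled interaction. By the definition of the level, Step 2 would already have deleted one of the two actions.

## 4 BOUNDING THE MINIMAX REGRET

We first bound the two losses in (1). The proof is in Appendix C.

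**Proposition 3.** *For every model and $\Lambda^{N+1}\le B\le\sqrt T$, Algorithm 1 satisfies $\mathrm{Regret}_T\le Cr\Lambda^{N+3}$.*

For the lower bound, the adversary begins with a random walk in the cumulative reward difference of two actions. The walk has too many steps for $B$ reveals to follow. Because the histogram is fixed, later contexts must undo the walk, and a learner could profit from this reversal. To prevent that, we perturb the parameter in favor of the action that won the walk. The perturbation must be large enough to offset the reversal and too small to detect during the walk.

Fix distinct actions $a,b$ and write $g_\theta(q)=\mu_\theta(q,a)-\mu_\theta(q,b)$.

**Proposition 4.** *Let $B\le\sqrt T$ and $\kappa>0$. Suppose that vectors $\theta_0,u$, context distributions $q_+,q_-$, and a number $\gamma>0$ satisfy the following.*

*(a) $\|\theta_0\|_2\le1/2$ and $\|u\|_2\le1/\kappa$.*

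*(b) $g_{\theta_0}(\mathbf p)=0$, $g_{\theta_0}(q_\pm)=\pm\gamma$, and $g_u(\mathbf p)=1$.*

*(c) Under $\theta_0$, every other action is at least $\kappa$ worse than both $a$ and $b$ in every context.*

*Let $I_{\rm in}$ be the maximum of $\sum_sq(s)\mu_u(s,a')^2$ over $q\in\{q_+,q_-\}$ and $a'\in\{a,b\}$. Let $I_{\rm out}$ be the same maximum over $a'\notin\{a,b\}$, or zero if $N=2$. Then*

$$\mathrm{Regret}^*(T,B)\ge cH^*-C\sqrt T,\qquad H^*=\min\Big\{\frac{\gamma T}B,\ \Big(\frac{\gamma T^2}{BI_{\rm in}}\Big)^{1/3},\ \Big(\frac{T^2}{I_{\rm out}}\Big)^{1/3}\Big\}.$$

*Here $1/0=\infty$, and the constants depend only on the model and $\kappa$.*

The proof is in Appendix D. Choosing $u$ orthogonal to the appropriate space $\mathcal L_j$ gives our main result (proof in Appendix E).

**Theorem 1.** *Under Assumptions 1 and 2, $\mathrm{Regret}^*(T,B)\ge c\,r(T,B)$. If also $B\ge\log^{N+1}T$, then*

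$$c\,r(T,B)\ \le\ \mathrm{Regret}^*(T,B)\ \le\ C\,r(T,B)\log^{N+3}T .$$

**Remark 1 (Budget needed for $\sqrt T$ regret).** Every non-additive model has $r\ge T^{2/3}B^{-1/3}$. Under Assumption 2, regret $\tilde O(\sqrt T)$ thus requires $B=\tilde\Omega(\sqrt T)$, whereas $O(\log\log T)$ reveals suffice in i.i.d. order. This does not contradict the bound stated by Gan et al. (2024), which concerns the averaged score.

**Remark 2 (Benchmark).** The best fixed action in hindsight has expected value between $Tv^*$ and $Tv^*+C\sqrt T$. Theorem 1 therefore holds for that benchmark too.

## 5 EXAMPLES

A vector lies in the span of the features of some cells exactly when its inner product with $\theta$ is determined by the means of those cells. We use this to show that all five classes occur. Every model below satisfies Assumption 2, and features are rescaled to have norm at most one.

**Regression on Covariates** Let $\mu(s,a)=\alpha_a+\langle\beta_a,z_s\rangle$, with known covariates $z_s$ and free parameters $\alpha_a,\beta_a$.

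- If all $z_s$ coincide, the model is additive.
- If they span a line, any two distinct values have the mean covariate $\bar z$ as an affine combination. The level is 0. The same argument applies to the synthetic model of Gan et al. (2024), whose features are affine in a scalar context.
- If three of them are not collinear, one of the three lines through two of these points misses $\bar z$. Those two contexts do not determine the average difference of two actions, so the level is 3.

**An Informative Third Action** Take three equally likely contexts and three actions. The parameters are $\alpha_2,\alpha_3,\beta_2,\beta_3$, and we set $\beta_1=0$. First let

$$\mu(s,1)=\beta_2+\beta_3,\qquad\mu(s,2)=\alpha_2,\qquad\mu(s,3)=\alpha_3+\beta_s.$$

Every interaction involves action 3. Hence $\mathcal L_1$ determines both $\beta_s-\beta_{s'}$ and $\beta_2+\beta_3$, and with them all parameters. For actions $2,3$ and contexts $1,2$, the cells of $\mathcal L_0$ do not involve $\beta_3$, but the average difference does. The level is 1.

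Next, with indices taken cyclically, let

$$\mu(s,1)=0,\qquad\mu(s,2)=\alpha_2+\beta_s,\qquad\mu(s,3)=\alpha_3+\beta_{s+1}.$$

Now $\mathcal L_2$ determines $\beta_s-\beta_{s'}$ and $\beta_{s+1}-\beta_{s'+1}$, and with them all parameters. For the interaction $(a,b,s,s')=(1,2,1,2)$, the cells of $\mathcal L_1$ do not involve $\beta_3$, but the average difference does. The level is 2.

**Conclusion and Future Works** Under adversarial order, the value of a reveal depends on what two contexts can teach about the average effect of a treatment. Our constants depend on the model, and we have not optimized the logarithmic factors. Open questions include the exact rates for constant budgets, adversaries that reorder adaptively, and the classification without Assumption 2.

# Appendix

## A Proof of Proposition 1

For each unordered pair of actions, call the direction with the smaller $W$ *backward*, breaking ties arbitrarily. The *weight* of a time interval is its contribution to $\sum_{a\ne b}W_{ab}$. Its *backward weight* is the contribution of the backward directions.

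Time can be cut into at most $1+4\sum_{a\ne b}\min\{W_{ab},W_{ba}\}$ intervals of backward weight at most $1/4$. Let $F_k$ be the supremum of the weight of such an interval, over all admissible paths with at most $k$ coordinates and all choices of backward directions. Since $F_1=0$, it suffices to prove

$$F_k\le C\Lambda(1+F_{k-1})\qquad(2\le k\le N).\tag{3}$$

Fix such an interval, and let $L_\tau=R+\max_aG_\tau(a)$. We use two facts.

**Fact 1.** If $L_\tau\le L$ on a subinterval, then each difference $U(a)-U(b)$ moves backward there by at most $L/4$ in total, because every denominator is at most $L$. Its net change is at most $2L$ in absolute value, so its total variation is at most $3L$.

**Fact 2.** If $L_\tau\le\lambda$ at both ends of a subinterval, then $L_\tau\le4\lambda/3$ throughout. Indeed, let $L$ be the maximum. When it is attained, some difference equals $L-R$. By Fact 1, either the upward or the downward movement of this difference totals at most $L/4$. The difference is therefore at least $3L/4-R$ at the left or the right end, respectively. Hence $\lambda\ge3L/4$.

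Now divide the interval greedily into *stretches*. A stretch starting at $\tau$ ends when the total variation of the differences, summed over unordered pairs, reaches $L_\tau/(4N)$, or when the interval ends.

For $\lambda=2^iR$, consider the stretches that start with $L_\tau\in[\lambda,2\lambda)$. Between the first and last such starting times, $L_\tau\le3\lambda$ by Fact 2. By Fact 1, the summed variation there is at most $9N^2\lambda$. Each of these stretches except the last uses at least $\lambda/(4N)$ of it, so there are $O(N^3)$ of them. Since $R\le L_\tau\le R+2T$, there are at most $C\Lambda$ stretches overall.

Consider a stretch with starting value $L$. If $L\le2R$, its weight is at most $L/(4NR)\le1$.

Otherwise the coordinates initially span more than $L/2$, so two consecutive coordinates differ by at least $L/(2N)$. Let $P'$ be the set of actions above this gap. Throughout the stretch, every action outside $P'$ stays at least $L/(4N)$ below every action in $P'$. Pairs with a member outside $P'$ thus have denominators at least $L/(4N)$, and their total weight is at most one.

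The leader stays in $P'$, so pairs inside $P'$ have the same weights as in the path restricted to $P'$. Their total weight is at most $F_{k-1}$. This proves (3). ∎

## B Proof of Proposition 2

Condition on the context sequence. Note that $4\le R\le T$, since $\sqrt T\le r\le T/B$ and $B\ge\Lambda^{N+1}$.

**Step 1: Soundness and widths.** The sub-Gaussian tail bound, with a union bound over cells and sample sizes, shows that all confidence intervals are valid with probability at least $1-2KNT^{-3}$.

If $k_t$ counts the samples of a cell, then $\exp(Z_t/2-k_t)$ is a supermartingale, because $1-\pi(1-e^{-1})\le e^{-\pi/2}$ for $\pi\in[0,1]$. By Ville's inequality, $k_t\ge Z_t/2-2\Lambda$ for all $t$ with probability at least $1-T^{-2}$. All epochs are therefore sound with probability at least $1-C/T$.

For every $\xi$ and every active $a$,

$$\frac{x_t(a)}{2N^2}\le y_t(a)\le5x_t(a).\tag{4}$$

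For the lower bound, the least $k\ge1$ with $2^kR\ge D_t(a)$ satisfies $2^k\le2(R+D_t(a))/R$. That term of (2) gives $a$ mass at least $2^{-k}/N$, and $D_t\le NG_t$. For the upper bound, only terms with $2^{k+1}R\ge D_t(a)$ contribute. Hence $y_t(a)\le\min\{1,4R/D_t(a)\}$, and $D_t\ge G_t$.

Before overflow we have $\pi_t\ge y_t/2$, so (4) gives $Z\ge M/(4N^2)$. At the start of a sound epoch, a cell with $Z\ge8\Lambda$ has at least $Z/4$ samples. Every other cell has $h-l\le2$. Thus in every cell

$$h-l\le C\sqrt{\frac{\Lambda}{1+Z}}\le C'\sqrt{\frac{\Lambda}{1+M^0}}.\tag{5}$$

**Step 2: Active pairs have no well-sampled interaction.** Fix a sound epoch and distinct $a,b$ that remain active after the deletions. Put $m_s=\min\{M^0(s,a),M^0(s,b)\}$. We claim that no interaction $(a,b,s,s')$ has both $m_s>rB$ and $m_{s'}>rB$.

This is immediate for additive models. It is also immediate when $r=T/B$, since $m_s\le T$. In the remaining cases, suppose such an interaction exists. We find cells with $Z\ge cT^2/r^2$ whose features span $\bar\phi(a)-\bar\phi(b)$.

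- *Level 0, with $r^3=T^2/B$.* The four cells of $\mathcal L_0$ have $Z\ge crB=cT^2/r^2$.
- *Level 1, with $r^3=T^2$.* More than $r$ rounds have passed. Let $s_0$ be the most frequent context in the first $\lfloor r\rfloor$ rounds. Every action had probability at least $1/(4N)$ in those rounds, so $Z(s_0,a')\ge cr$ for all $a'$. At least one of $(a,b,s_0,s)$ and $(a,b,s_0,s')$ is an interaction. Every cell of its space $\mathcal L_1$ has $Z\ge cr=cT^2/r^2$.
- *Level 2, with $r^4=T^3/B$.* Both $s$ and $s'$ have appeared more than $rB$ times, and every action always has probability at least $r/(4NT)$. Every cell of $\mathcal L_2$ has $Z\ge cr^2B/T=cT^2/r^2$.

There are finitely many interactions, so the coefficients expressing $\bar\phi(a)-\bar\phi(b)$ can be bounded by a constant. By (5), the values of $\mu_{\theta'}(\mathbf p,a)-\mu_{\theta'}(\mathbf p,b)$ over $\theta'\in\Theta$ lie in an interval of length at most $C\sqrt\Lambda\,r/T\le R/T$. These values are either all at most $R/T$ or all nonnegative. In both cases another deletion would have been made, a contradiction.

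**Step 3: Two-sided movement is small.** Interpolate $U$ linearly between rounds. Within a round, $G$ changes by at most $2\le R/2$. The reciprocal of the denominator in $W_{ab}$ is therefore at most $2\min\{x_t(a),x_t(b)\}/R$ during round $t$.

By the rule that ends epochs, the sum of $\min\{x_t(a),x_t(b)\}$ over the epoch's rounds with context $s$ is at most $2(1+m_s)$. By (5),

$$h(s,a)-h(s,b)\le\mu_\theta(s,a)-\mu_\theta(s,b)+C\sqrt{\Lambda/(1+m_s)}.$$

Consequently,

$$W_{ab}\le\frac CR\Big(\sqrt{T\Lambda}+\sum_{s:\ \mu_\theta(s,a)>\mu_\theta(s,b)}(1+m_s)\Big),$$

and symmetrically for $W_{ba}$. A context favoring $a$ and a context favoring $b$ form an interaction. By Step 2, one of the two sums contains only terms with $m_s\le rB$. Hence

$$\min\{W_{ab},W_{ba}\}\le\frac{C(\sqrt{T\Lambda}+rB)}{R}\le\frac{CB}{\Lambda^{N+1}}.$$

Proposition 1 and $B\ge\Lambda^{N+1}$ now give $\sum_{a\ne b}W_{ab}\le CB/\Lambda^2$.

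**Step 4: Counting runs.** The path $U$ and the end of the epoch are determined by the context sequence and the state at the start of the epoch. In particular, they do not depend on the shifts drawn during it.

For uniform $\xi$, the random points $\{\xi2^kR:k\ge1\}$ have intensity at most $3/(R+z)$ at $z$. If one shift were used for the whole epoch, the expected number of changes of $y_t$ would be at most

$$3\sum_{a\in P}\int\frac{|\dot D(a)|}{R+D(a)}\,d\tau\le6\sum_{a\ne b}W_{ab}\le\frac{CB}{\Lambda^2}.$$

The first inequality holds because only actions $b$ with $U(b)\ge U(a)$ contribute to $\dot D(a)$, and these satisfy $\max\{G(a),G(b)\}\le D(a)$.

Since $\bar B\ge cB/\Lambda$, Markov's inequality shows that a run in a sound epoch lasts to the end of that epoch with conditional probability at least $1/2$. Overflow requires fewer than $J$ of the first $8J$ runs to do so. The probability that all epochs are sound and overflow occurs is thus at most

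$$\mathbb P\big(\mathrm{Bin}(8J,1/2)<J\big)\le e^{-9J/4}\le1/T.\qquad∎$$

## C Proof of Proposition 3

The complement of the event in Proposition 2 contributes $O(1)$ to the regret, so we work on that event.

**Elimination loss.** Each deletion lowers $\max_{a\in P}\mu_\theta(\mathbf p,a)$ by at most $R/T$. Hence $\mu_\theta(\mathbf p,a^\dagger)\ge v^*-NR/T$. The total reward of a fixed action does not depend on the order, so

$$\mathbb E\max_a\Big|\sum_t\mu_\theta(s_t,a)-T\mu_\theta(\mathbf p,a)\Big|\le C\sqrt T.$$

The elimination loss is therefore $O(R)$.

**Tracking loss.** For $\rho>0$, define

$$\Phi_\rho(U)=\max_{\emptyset\ne P'\subseteq P}\frac{\sum_{a\in P'}U(a)-\rho}{|P'|},$$

so that $\max U-\rho\le\Phi_\rho(U)\le\max U$.

At $U_t$ the maximum is attained by $P_t(\rho)$. To see this, let $\lambda$ solve the water-filling equation $\sum_b(U_t(b)-\lambda)^+=\rho$. Then $P_t(\rho)=\{a:U_t(a)\ge\lambda\}$. Every $P'$ satisfies $\sum_{a\in P'}(U_t(a)-\lambda)\le\rho$, with equality for $P_t(\rho)$. It follows that

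$$\Phi_\rho(U_t)-\Phi_\rho(U_{t-1})\le\big\langle\mathrm{Unif}(P_t(\rho)),h(s_t,\cdot)\big\rangle.$$

Over one run, the $h$-reward of the $k$-th component of (2) therefore falls short of the increase in $\max U$ by at most $2^{k+1}R$. The shortfall is also trivially at most $2T$. For $y_t$, the shortfall is at most

$$\sum_{k\ge1}2^{-k}\min\{2^{k+1}R,2T\}\le CR\Lambda.$$

The action $a^\dagger$ is always active, $h\ge\mu_\theta$, and there are at most $8J$ runs. Writing $h_t$ for the table in use at round $t$, we obtain

$$\sum_t\langle y_t,h_t(s_t,\cdot)\rangle\ge\sum_t\mu_\theta(s_t,a^\dagger)-CR\Lambda^2.$$

By (4), (5) and the rule that ends epochs, replacing $h_t$ by $\mu_\theta$ on the left costs at most

$$C\sum_{s,a}\sqrt{\Lambda(1+M^0(s,a))}\le C'\sqrt{T\Lambda}$$

per epoch. Replacing $y_t$ by $\pi_t$ costs at most $\sum_tR/(R+t)\le CR\Lambda$. Taking expectations, the tracking loss is $O(R\Lambda^2)$. By (1), $\mathrm{Regret}_T\le CR\Lambda^2=Cr\Lambda^{N+3}$. ∎

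## D Proof of Proposition 4

**Construction.** Let $c_0>0$ be a small constant, and set

$$m=(32B)^2,\qquad\ell=\Big\lfloor\frac{c_0H^*}{32\gamma B}\Big\rfloor,\qquad H=\gamma\ell\sqrt m,\qquad n=m\ell,\qquad\varepsilon=\frac{4H}T.$$

Since $\gamma\le1$, we have $c_0H^*-32\sqrt T\le H\le c_0H^*$. If $\ell=0$ the claim is trivial, because the minimax regret is nonnegative. Otherwise $n=32BH/\gamma$, and the definition of $H^*$ gives

$$n\le32c_0T,\quad\varepsilon\le\frac{4c_0}B,\quad n\varepsilon\le128c_0H,\quad\varepsilon^2nI_{\rm in}\le512c_0^3,\quad H\varepsilon^2I_{\rm out}\le16c_0^3.\tag{6}$$

Draw independent uniform signs $\zeta_1,\dots,\zeta_m$. Let $S=m^{-1/2}\sum_i\zeta_i$, and let $\sigma$ be the sign of $S$, with $\sigma=1$ if $S=0$. The parameter is $\theta=\theta_0+\sigma\varepsilon u$, which lies in the unit ball for small $c_0$. The noise is standard Gaussian.

The first $n$ rounds form $m$ blocks of length $\ell$. The contexts in block $i$ are drawn independently from $q_{\zeta_i}$ and removed from the i.i.d. sample. The rest of the sample follows in uniformly random order.

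This ordering is possible if the sample contains at least $n$ copies of every context. For small $c_0$, that fails with probability at most $Ke^{-cT}$, and the adversary then uses any order. We condition on success, which changes expected rewards by $O(1)$. Given $\sigma$, we have a fixed parameter and a valid ordering rule, so it suffices to bound the regret averaged over this construction.

**Step 1: Reduction to the first $n$ rounds.** Let $\hat A_t$ be the action that would be played if there were no reveal in round $t$. Let $q_t$ be the law of $s_t$ given the seed, the signs, the unordered sample and all earlier rounds. These data determine $\hat A_t$, and $A_t=\hat A_t$ unless there is a reveal. The expected number of reveals is at most $B$, so

$$\mathbb E\sum_t\mu_\theta(s_t,A_t)\le\mathbb E\sum_t\mu_\theta(q_t,\hat A_t)+2B.$$

In block $i$ we have $q_t=q_{\zeta_i}$. For $t>n$, the law $q_t$ is the empirical distribution of the contexts not yet shown. The variance bound for sampling without replacement gives $\mathbb E\|q_t-q_{n+1}\|_1\le K/\sqrt{T-t+1}$. Hence

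$$\mathbb E\sum_{t>n}\mu_\theta(q_t,\hat A_t)\le\mathbb E\max_{a'}\sum_{t>n}\mu_\theta(s_t,a')+C\sqrt T.$$

For each $a'$, the sum on the right is the sum over all rounds minus the sum over the first $n$ rounds. It is therefore within $C\sqrt T$ in $L^1$ of $T\mu_\theta(\mathbf p,a')-\sum_{t\le n}\mu_\theta(q_t,a')$.

Define

$$\Delta(a')=v^*-\mu_\theta(\mathbf p,a'),\qquad Y(a')=\sum_{t\le n}\mu_{\theta_0}(q_t,a'),\qquad\hat Y=\sum_{t\le n}\mu_{\theta_0}(q_t,\hat A_t).$$

Using $V^{\rm CLV}\ge Tv^*$ and replacing $\theta$ by $\theta_0$ in the first $n$ rounds, we get

$$\mathrm{Regret}_T\ge\mathbb E\Big[\min_{a'}\big(T\Delta(a')+Y(a')\big)-\hat Y\Big]-2n\varepsilon\|u\|_2-C\sqrt T.\tag{7}$$

**Step 2: The minimum in (7).** Let $\bar Y=(Y(a)+Y(b))/2$, and note that $Y(a)-Y(b)=HS$. By (c) and (6), every action outside $\{a,b\}$ has $T\Delta\ge\kappa T/2\ge2n$, so it can be ignored in the minimum.

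The optimal action is $a$ if $\sigma=1$ and $b$ otherwise. Its term equals $\bar Y+H|S|/2$. The other action has $T\Delta=T\varepsilon=4H$, so its term equals $\bar Y+4H-H|S|/2$. The minimum is therefore

$$\bar Y+H|S|/2-H(|S|-4)^+.$$

Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, Hölder's inequality gives $\mathbb E|S|\ge1/2$. Also $(|S|-4)^+\le S^2/16$. Thus

$$\mathbb E\min_{a'}\big(T\Delta(a')+Y(a')\big)\ge\mathbb E\bar Y+\frac{3H}{16}.\tag{8}$$

**Step 3: The learner's reward.** Let $\chi(a)=1$, $\chi(b)=-1$, and $\chi=0$ on other actions. Let $n_{\rm out}$ count the rounds $t\le n$ with $\hat A_t\notin\{a,b\}$. By (b) and (c),

$$\hat Y-\bar Y\le\frac\gamma2\sum_{i=1}^m\zeta_i\sum_{t\in\text{block }i}\chi(\hat A_t)-\kappa n_{\rm out}.$$

Let $\nu_i\in[-1,1]$ be the average of $\chi$ over the actions that would be played in block $i$ if it contained no reveal. It is determined by the seed and the earlier blocks. Replacing the inner sum by $\ell\nu_i$ changes the right side only through blocks that contain a reveal, and by at most $\gamma\ell$ for each. With $X=m^{-1/2}\sum_i\zeta_i\nu_i$ and $\gamma\ell B=H/32$, this gives

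$$\mathbb E[\hat Y-\bar Y]\le\frac H2\,\mathbb EX+\frac H{32}-\kappa\,\mathbb En_{\rm out}.\tag{9}$$

Let $Q$ be the joint law of the seed, the signs and the first $n$ rounds. Let $Q_0$ be the corresponding law when rewards are generated from $\theta_0$. Under $Q_0$, the sign $\zeta_i$ is independent of the seed and the earlier signs and blocks. Hence $\mathbb E_{Q_0}e^{\lambda X}\le e^{\lambda^2/2}$.

We apply the Donsker–Varadhan inequality, $\mathbb E_Qf\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f$, with $f=X/8$. It yields

$$\mathbb EX\le8\,\mathrm{KL}(Q\|Q_0)+\frac1{16}.\tag{10}$$

By the chain rule, and again because $A_t=\hat A_t$ unless there is a reveal,

$$\mathrm{KL}(Q\|Q_0)=\frac{\varepsilon^2}2\,\mathbb E\sum_{t\le n}\mu_u(s_t,A_t)^2\le\frac{\varepsilon^2}2\big(nI_{\rm in}+I_{\rm out}\mathbb En_{\rm out}+\|u\|_2^2B\big).\tag{11}$$

**Step 4: Conclusion.** Combining (7)–(11),

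$$\mathrm{Regret}_T\ge\frac H8-2H\varepsilon^2\big(nI_{\rm in}+\|u\|_2^2B\big)-2n\varepsilon\|u\|_2+\big(\kappa-2H\varepsilon^2I_{\rm out}\big)\mathbb En_{\rm out}-C\sqrt T.$$

For small $c_0$, (6) shows that the coefficient of $\mathbb En_{\rm out}$ is nonnegative and that the two terms following $H/8$ subtract at most $H/16$. Hence $\mathrm{Regret}_T\ge H/16-C\sqrt T$. ∎

## E Proof of Theorem 1

The upper bound is Proposition 3. We prove the lower bound.

**Isolating a pair.** Given distinct $a,b$, Assumption 2 provides two vectors. The first, $w$, has $g_w=1$ in every context. The second, $w'$, ties $a$ with $b$ and puts all other actions one unit below them in every context.

For any $\theta'$ with $\|\theta'\|_2\le C_1$, set

$$\theta_0=\alpha\big(\theta'+(2C_1+1)w'\big),\tag{12}$$

where the constant $\alpha>0$ is small enough that $\|\theta_0\|_2\le1/2$. Then $g_{\theta_0}=\alpha g_{\theta'}$, and condition (c) of Proposition 4 holds for every $\kappa\le\alpha$.

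**All models.** Take $\theta'=0$ in (12), Gaussian noise, i.i.d. order, and the two parameters $\theta_0\pm\varepsilon w$ with $\varepsilon=1/(2\|w\|_2\sqrt T)$. Under the first, $a$ is best by at least $\varepsilon$ in every context. Under the second, $b$ is.

The two transcripts have KL divergence at most $2T\varepsilon^2\|w\|_2^2=1/2$. By Pinsker's inequality, the two probabilities of a suboptimal action sum to at least $1/2$ in every round. Therefore

$$\mathrm{Regret}^*(T,B)\ge\varepsilon T/4\ge c\sqrt T.$$

This settles additive models. Since $\max\{c\sqrt T,\ cr-C\sqrt T\}\ge c'r$, it remains to apply Proposition 4 with $H^*\ge cr$ at each level.

**Level 0.** An interaction provides $a,b$ and $\theta'$ for which $g_{\theta'}$ is not constant over contexts. Subtract a multiple of $w$ so that $g_{\theta'}(\mathbf p)=0$. Since $\mathbf p$ has full support, $g_{\theta'}$ then takes both signs. With $\theta_0$ from (12), there are mixtures $q_\pm$ with $g_{\theta_0}(q_\pm)=\pm\gamma$ for a constant $\gamma>0$.

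Take $u=w$. Both $I_{\rm in}$ and $I_{\rm out}$ are bounded, so $B\le\sqrt T$ gives $H^*\ge cT^{2/3}B^{-1/3}$.

**Levels $j=1,2,3$.** Choose an interaction $(a,b,s,s')$ with $\bar\phi(a)-\bar\phi(b)\notin\mathcal L_{j-1}$. Choose $u\perp\mathcal L_{j-1}$ with $g_u(\mathbf p)=1$.

The vectors $\phi(s,a)-\phi(s,b)$ and $\phi(s',a)-\phi(s',b)$ are distinct and both have inner product one with $w$, so they are linearly independent. Both lie in $\mathcal L_0$, which does not contain $\bar\phi(a)-\bar\phi(b)$. The three vectors are thus independent. For every $\delta\in(0,1]$ there is then a $\theta'$, bounded uniformly in $\delta$, with

$$g_{\theta'}(s)=\delta,\qquad g_{\theta'}(s')=\delta-2,\qquad g_{\theta'}(\mathbf p)=0.$$

Define $\theta_0$ by (12). Let $q_+$ be the point mass at $s$, and let $q_-$ put mass $1-\delta$ on $s$ and $\delta$ on $s'$. Then $g_{\theta_0}(q_\pm)=\pm\alpha\delta$, and $I_{\rm in}=0$ because $u\perp\mathcal L_0$. Hence

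$$H^*=\min\Big\{\frac{\alpha\delta T}{B},\ \Big(\frac{T^2}{I_{\rm out}}\Big)^{1/3}\Big\}.$$

- For $j=1$, take $\delta=1$. Since $I_{\rm out}\le C$, we get $H^*\ge c\min\{T/B,T^{2/3}\}$.
- For $j=2$, the vector $u$ is orthogonal to every feature of context $s$, so $I_{\rm out}\le C\delta$. Take $\delta=\min\{1,(B^3/T)^{1/4}\}$. Then $H^*\ge cT^{3/4}B^{-1/4}$ if $B\le T^{1/3}$, and $H^*\ge cT/B$ otherwise.
- For $j=3$, we have $I_{\rm out}=0$. Taking $\delta=1$ gives $H^*=\alpha T/B$.

In each case $H^*\ge c\,r(T,B)$. ∎
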